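# Stackelberg Max Closure with $b$ Copies per Project: Approximation Algorithms and Nearly Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg max closure, a leader prices projects that $k$ followers select under precedence constraints. The problem has been studied with one copy of each priceable project and with unlimited supply. We treat every common supply level $1\le b\le k$: the leader assigns each priceable project to at most $b$ followers and charges all of them the same price. Let
$$\rho=\frac{k}{b+1}+\ln\Big(1+\frac{b^2}{k}\Big).$$
We give a deterministic polynomial-time $(\rho+32)$-approximation. Assuming the Unique Games Conjecture, we show that it is NP-hard to beat $\rho-O(\log\log(\rho+2))$, or to beat $k/(b+1)$. For $k\ge 2(b+1)(b+2)H_b$, where $H_b$ is the harmonic number, we attain the ratio $k/(b+1)$ exactly. Thus, under the conjecture and unless P = NP, the best possible ratio is $(1+o(1))\rho$ as $k\to\infty$, uniformly in $b$.

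**Keywords:** project selection • Stackelberg pricing • supermodular valuations • hardness of approximation

## 1. Introduction

A firm that undertakes a project must also pay for everything on which that project depends. This situation is modeled by a digraph of projects in which an arc $(u,v)$ means that $u$ requires $v$. A *closure* is a vertex set that no arc leaves, and a closure of maximum weight can be found by a minimum cut computation (Picard [17]).

Jungnitsch, Peis, and Schröder [10] introduced the game StackMaxClosure, in which some projects belong to a leader who sells them to $k$ firms, the followers. They considered two extremes. With one copy of each project, the leader's problem is polynomially solvable for two followers, NP-hard for three, and approximable within $k/2$. With unlimited supply, it is APX-hard for two followers. They asked for better approximation algorithms.

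Each extreme isolates one difficulty. With one copy, the leader must decide who is served. With unlimited supply, she must find one price that suits several buyers. A leader with an intermediate number of copies faces both difficulties at once. This paper determines how they combine.

### 1.1. StackMaxClosure with $b$ Copies

Follower $i\in[k]=\{1,\dots,k\}$ has a digraph $D_i$ on priceable projects $R_i\subseteq R$ and fixed-weight projects $B_i$. The sets $B_i$ are pairwise disjoint and carry rational weights $w$. Positive weights are benefits, and negative weights are costs.

There are $b\in[k]$ copies of each project in $R$. The leader chooses prices $p\in\mathbb R_+^R$ and assigns each project in $R$ to at most $b$ followers. Follower $i$ then selects a closure $C$ of $D_i$ that maximizes $w(C\cap B_i)-p(C\cap R)$ among those whose priceable projects are assigned to him. Ties are broken in favor of the leader, who maximizes the total payment. The two models of [10] are $b=1$ and $b=k$.

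An $\alpha$-approximation earns at least a $1/\alpha$ fraction of the optimal revenue. Throughout,
$$t=\frac{b^2}{k},\qquad \tau=\frac b{b+1},\qquad \rho=\frac k{b+1}+\ln(1+t),\qquad H_s=\sum_{j=1}^s\frac1j .$$

**Example 1.** Create a priceable project for every set of $b+1$ followers. Each follower has one benefit project of weight one, which requires the projects of all sets containing him. At most $b$ followers can be served. Fractionally, all $k$ can be served to extent $\tau$, which is better by a factor $k/(b+1)$.

Now suppose instead that $b$ followers need a single priceable project and value it at $1,1/2,\dots,1/b$. All of them can be served, but no price earns more than one out of the total value $H_b$.

### 1.2. Related Literature

Balcan et al. [1] and Briest et al. [2] analyze a single price for all items. With unlimited supply, its ratio is logarithmic in the numbers of items and buyers. Demaine et al. [5] prove semilogarithmic hardness for single-minded buyers under a complexity assumption. Scheder and Tantow [18] address another question of [10], on Stackelberg vertex cover in trees.

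The closest algorithmic work is by Cheung and Swamy [4] and Elbassioni et al. [6]. They take prices from the dual of the welfare linear program, solved at several reduced supplies. Given a rounding procedure that loses a factor $\alpha$, they obtain ratio $O(\alpha\log(2b))$. Combined with a random choice of $b$ followers, this method gives $O((k/b)\log(2b))$ for our problem. We also use dual prices at reduced supplies, together with the lattice structure of supermodular maximization (Topkis [19]) and a discounting argument attributed to Nisan (see Chawla et al. [3]).

One of our two hardness gadgets is a multipartite form of the hypergraph construction of Khot and Regev [12]. It is analyzed as in Kumar et al. [13] and Guruswami et al. [8], using a theorem of Mossel [14]. The reduction also uses Myerson's [15] description of one-parameter selling rules as mixtures of posted prices.

### 1.3. Contribution

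In Section 2, we show that the two losses of Example 1 add rather than multiply, and that the second shrinks from $H_b$ to $\ln(1+b^2/k)+O(1)$. This gives a $(\rho+32)$-approximation for all $k$ and $b$ (Theorem 1). For $k\ge2(b+1)(b+2)H_b$, the second loss disappears and the ratio is $k/(b+1)$ (Theorem 2). Both results hold for arbitrary monotone supermodular valuations given by value oracles.

In Section 3, we assume the Unique Games Conjecture (UGC). We prove that it is NP-hard to beat either $k/(b+1)$ or $\rho-3\ln\lceil\log_2\rho\rceil-7$ (Theorem 3). A proof of the conjecture has been announced in [16]; we keep it as an explicit hypothesis. Under this hypothesis and unless P = NP, the best ratios include the following.

| Supply | Best polynomial-time ratio |
|---|---|
| $2(b+1)(b+2)H_b\le k$ | exactly $k/(b+1)$ |
| $b=\lceil k^\beta\rceil$ with fixed $1/2<\beta<1$ | $k/(b+1)+(2\beta-1)\ln k\pm O(\log\log k)$ |
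| $b=\lceil k/\ln k\rceil$ | $(2+o(1))\ln k$ |
| any $b\in[k]$, as $k\to\infty$ | $(1+o(1))\rho$ |

With follower-specific prices, the best ratio is $k/(b+1)+O(1)$ under the same assumptions (Remark 1). So the logarithmic term is the cost of charging equal prices, and it sets in around $b=\sqrt k$.

## 2. Approximation Algorithms for StackMaxClosure

We first collect properties of the followers' demand and of a linear relaxation. A warm-up algorithm then gives ratio $k/(b+1)+H_b$, and both theorems of this section refine it.

### 2.1. Structural Properties

For $S\subseteq R$, let $g_i(S)$ be the maximum of $w(C\cap B_i)$ over closures $C$ of $D_i$ with $C\cap R\subseteq S$. Put $f_i(S)=g_i(S)-g_i(\emptyset)$. Unions and intersections of closures are closures, so the monotone function $f_i$ is supermodular:
$$f_i(S\cup S')+f_i(S\cap S')\ge f_i(S)+f_i(S').$$

In effect, follower $i$ maximizes $f_i(S)-p(S)$ over the subsets of his assigned set. Any project in a maximizer that the corresponding closure does not use has price zero, so the payments agree. The maximizers are closed under union and intersection. By the tie-breaking rule, we may assume that he buys the largest one.

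**Lemma 1.** *Suppose that $K$ maximizes $f_i-p$ among its own subsets. If follower $i$ is assigned a superset of $K$ at prices $p'$ with $p'\le p$ on $K$, then he buys all of $K$.*

**Proof.** Let $h=f_i-p'$, and let $Z$ be the set bought. The set $K$ also maximizes $h$ among its subsets. Hence $h(Z\cup K)\ge h(Z)+h(K)-h(Z\cap K)\ge h(Z)$, and so $K\subseteq Z$. □

Let $h_i$ be supermodular on the subsets of some $R_i'\subseteq R$, with $h_i(\emptyset)=0$. The *welfare program with supply $s$* chooses a random set $\mathbf S_i\subseteq R'_i$ for each $i$. It maximizes $\sum_i\mathbb E\,h_i(\mathbf S_i)$ subject to $\sum_i x_{iv}\le s$ for all $v$, where $x_{iv}=\Pr[v\in\mathbf S_i]$. Its dual is
$$\min_{q\ge0}\ s\,q(R)+\sum_iU_i(q),\qquad U_i(q)=\max_{S\subseteq R_i'}\big(h_i(S)-q(S)\big).$$
A set attaining $U_i(q)$ is *demanded* by $i$.

**Lemma 2.** *For every integer $s\ge0$, one can compute in polynomial time an optimal dual solution $q$ and the marginals $x$ of an optimal primal solution such that:*

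*(a) $\sum_ix_{iv}=s$ whenever $q_v>0$;*

*(b) each level set $\{v:x_{iv}\ge\theta\}$, $0<\theta\le1$, is demanded by $i$;*

*(c) each $v$ with $q_v>0$ lies in the largest demanded set of at least $s+1$ followers.*

**Proof.** Separation for the dual is supermodular maximization, so both programs can be solved by the ellipsoid method [7]. Among the optimal dual solutions, take one that minimizes $q(R)$.

Complementary slackness gives (a), and it shows that all sets in the support of $\mathbf S_i$ are demanded. For each subfamily of this support with probability at least $\theta$, form its intersection. The union of these intersections is the level set. This proves (b).

If (c) fails for $v$, lower $q_v$ by a small $\epsilon>0$. The term $s\,q(R)$ falls by $s\epsilon$. At most $s$ of the terms $U_i$ rise, each by $\epsilon$. The new solution is optimal and has smaller $q(R)$, a contradiction. □

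### 2.2. A Warm-Up

Apply Lemma 2 to the functions $f_i$ with supply $b$. Denote the prices by $p$, the marginals by $x$, and the optimal value by LP. No follower pays more than his value, so LP bounds the optimal revenue. Let $M_i$ be the largest demanded set of follower $i$, and put
$$L_i(\theta)=\{v:x_{iv}\ge\theta\},\qquad T_i=L_i(1).$$
Since $T_i$ is demanded,
$$\mathrm{LP}=b\,p(R)+U,\qquad\text{where } U=\sum_i\big(f_i(T_i)-p(T_i)\big).\tag{1}$$

Every project lies in at most $b$ of the sets $T_i$. Hence the whole utility $U$ is carried by a feasible integral assignment, and only the term $b\,p(R)$ needs rounding.

To collect part of $U$, we add surcharges to $p$. Apply Lemma 2 to the *residual* functions $f_i-p$ on the ground sets $T_i$. For supply $s$, denote the optimal value by $W(s)$, the prices by $q^s$, and the marginals by $x^s$. The function $W$ is nondecreasing, $W(0)=0$, and $W(s)=U$ for $s\ge b$. Weak duality gives
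$$W(s')-W(s)\le(s'-s)\,q^s(R).\tag{2}$$

**Candidate A.** Charge $p$. Assign $M_i$ to the $b$ followers with the largest values $p(M_i)$.

**Candidate B$(s)$**, for $0\le s<b$. Charge $p+q^s$. Assign $T_i$ to every follower $i$.

In what follows, ALG is the revenue of the best candidate under consideration. Put $Q=t\,p(R)$. Lemma 2(c), applied to Candidate A, gives
$$\mathrm{ALG}\ge\frac bk\sum_ip(M_i)\ge\frac{b(b+1)}k\,p(R),\qquad\text{that is,}\quad Q\le\tau\,\mathrm{ALG}.\tag{3}$$
Applied to Candidate B$(s)$, it gives $\mathrm{ALG}\ge(s+1)q^s(R)$. With (2), we obtain
$$W(s')-W(s)\le(H_{s'}-H_s)\,\mathrm{ALG}\qquad\text{for all integers }0\le s\le s'.\tag{4}$$
Equations (1), (3), and (4) already yield $\mathrm{LP}\le\big(k/(b+1)+H_b\big)\mathrm{ALG}$.

### 2.3. The General Case

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given an instance with $k$ followers and $b$ copies of each priceable project, earns at least $\mathrm{LP}/(\rho+32)$.*

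The idea is that $b$ random followers, each given a random level set, use at most $t$ copies of a project in expectation. A surcharge designed for $s\gg t$ buyers therefore hardly affects them. This lets the leader collect the surcharge and the base prices together.

**Candidate C$(s)$**, for integers $s$ with $6t\le s\le b/4$. Let $\delta=6t/s$, $q=q^s$, and $K_i=\{v\in T_i:x^s_{iv}\ge1/4\}$. Choose $\theta\in(0,1]$ and a set $I$ of $b-4s$ followers to maximize
$$\sum_{i\in I}\Big((1-\delta)\,p(L_i(\theta))-\frac1\delta\, q(L_i(\theta))\Big).\tag{5}$$
Charge $(1-\delta)p+q$. Assign $L_i(\theta)$ to each $i\in I$ and $K_i$ to each $i\notin I$.

A project lies in at most $4s$ of the sets $K_i$, so this assignment is feasible. Only polynomially many values of $\theta$ need to be tried, and for each of them $I$ is found by sorting.

**Lemma 3.** *Let $a=s\,q^s(R)$. Then $\sum_iq^s(K_i)\ge a-\frac13\big(W(4s)-W(s)\big)$.*

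**Proof.** Give follower $i$ the level set of $x^s$ at a threshold drawn uniformly from $(0,1/4]$. The marginals are $\min\{4x^s_{iv},1\}$, so this is feasible for the residual program with supply $4s$. The sets used are demanded at $q^s$, and the total utility at $q^s$ is $W(s)-a$. Therefore
$$W(4s)\ge W(s)-a+\sum_{i,v}q^s_v\min\{4x^s_{iv},1\}\ge W(s)-a+4a-3\sum_iq^s(K_i).$$
The last step uses Lemma 2(a) and the inequality $\min\{4y,1\}\ge4y-3\cdot\mathbf 1[y\ge1/4]$ for $y\in[0,1]$. □

**Lemma 4.** *Candidate C$(s)$ earns at least*
$$\Big(1-\frac{6t}s-\frac{4s}b\Big)Q+\frac12\big(W(2s)-W(s)\big)-\frac13\big(W(4s)-W(2s)\big).$$

**Proof.** The set $K_i$ maximizes $f_i-p-q$ among the subsets of $T_i$, and $K_i\subseteq T_i\subseteq L_i(\theta)$. By Lemma 1, every follower $i$ buys all of $K_i$.

Consider $i\in I$. Write $L=L_i(\theta)$, and let $Z\subseteq L$ be the set he buys. Optimality of $Z$ at the new prices and of $L$ at prices $p$ gives
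$$f_i(Z)-(1-\delta)p(Z)-q(Z)\ge f_i(L)-(1-\delta)p(L)-q(L),$$
$$f_i(L)-p(L)\ge f_i(Z)-p(Z).$$
Adding these inequalities yields $p(Z)\ge p(L)-q(L)/\delta$. So he pays at least $(1-\delta)p(L)-q(L)/\delta+q(K_i)$. The total revenue is thus at least the value of (5) plus $\sum_iq(K_i)$.

For uniformly random $I$ and $\theta$, Lemma 2(a) and the supply constraints give
$$\mathbb E\sum_{i\in I}p(L_i(\theta))=\Big(1-\frac{4s}b\Big)Q,\qquad \frac1\delta\,\mathbb E\sum_{i\in I}q(L_i(\theta))\le\frac{t\,q(R)}\delta=\frac a6 .$$
By Lemma 3, the revenue is at least
$$(1-\delta)\Big(1-\frac{4s}b\Big)Q+\frac56a-\frac13\big(W(4s)-W(s)\big).$$
Finally, $a\ge W(2s)-W(s)$ by (2). □

**Proof of Theorem 1.** Return the best of the candidates A, B$(s)$, and C$(s)$.

Let $s_j=2^j\lceil6t\rceil$ and $\Delta_j=W(s_{j+1})-W(s_j)\ge 0$. Let $J\ge0$ be the smallest index with $4s_J>b$. For $j<J$, Lemma 4 and $Q\le\mathrm{ALG}$ imply
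$$\frac{\Delta_j}2-\frac{\Delta_{j+1}}3\le\mathrm{ALG}-Q+\Big(\frac{6t}{s_j}+\frac{4s_j}b\Big)\mathrm{ALG}.$$
Each of the geometric sums $\sum_{j<J}6t/s_j$ and $\sum_{j<J}4s_j/b$ is at most two. Summing over $j<J$ and multiplying by six gives
$$W(s_J)-W(s_0)\le6J(\mathrm{ALG}-Q)+24\,\mathrm{ALG}+2\Delta_J .$$

From (4), $W(4s_J)=U$, and $s_0\le6(1+t)$, we get
$$\Delta_J\le\mathrm{ALG}\ln2,\qquad U-W(s_J)\le\mathrm{ALG}\ln4,\qquad W(s_0)\le\big(1+\ln6+\ln(1+t)\big)\mathrm{ALG}.$$
Since $b\,p(R)=(k/b)Q$, Equation (1) now shows that
$$\mathrm{LP}\le\frac kbQ+6J(\mathrm{ALG}-Q)+\big(\ln(1+t)+30\big)\mathrm{ALG}.\tag{6}$$

If $J\ge1$, then $4J\le2^{J+1}\le b/s_0\le\min\{b,k/(6b)\}$. So in all cases $6J\le k/b$ and $6J\le 2b$. The right side of (6) is therefore nondecreasing in $Q$. Substituting the bound (3) gives
$$\mathrm{LP}\le\Big(\frac k{b+1}+\frac{6J}{b+1}+\ln(1+t)+30\Big)\mathrm{ALG}\le(\rho+32)\,\mathrm{ALG}.\qquad\square$$

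### 2.4. The Case of Few Copies

**Theorem 2.** *If $k\ge2(b+1)(b+2)H_b$, then a deterministic polynomial-time algorithm earns at least $\frac{b+1}k\,\mathrm{LP}$.*

**Proof.** Put $\gamma=b(b+1)/k$. Since $(b+2)H_b\ge2b$ for all $b\ge1$, the hypothesis gives $\gamma\le1/4$.

Divide the projects with $p_v>0$ into three types. A project has type 1 if $x_{iv}=\tau$ for $b+1$ followers, type 2 if some $x_{iv}>\tau$, and type 3 otherwise. Let $P_1,P_2,P_3$ be the total prices of the three types. By Lemma 2(a), a project of type 3 has $x_{iv}>0$, and hence $v\in M_i$, for at least $b+2$ followers. Thus Candidate A gives
$$\mathrm{ALG}\ge\gamma\,p(R)+\frac{\gamma P_3}{b+1}.\tag{7}$$
We add two candidates. Both use a uniformly random set $I$ of $b$ followers and assign $L_i(\tau)$ to each $i\in I$.

*Candidate D.* Charge $p$, and assign the level set $\{v:x_{iv}>\tau\}$ to each $i\notin I$. If a project were assigned to $b+1$ followers, one of them would lie outside $I$, and their marginals would sum to more than $b$. So the assignment is feasible. All assigned sets are bought, and the expected revenue is at least
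$$\gamma P_1+P_2.\tag{8}$$

*Candidate E.* By (2), $\sum_{s<b}q^s(R)\ge U$. Hence some $s<b$ satisfies $(s+1)q^s(R)\ge U/H_b$. Assign to each $i\notin I$ his largest demanded subset $N_i\subseteq T_i$ in the residual program at $q^s$. This is contained in the assignment of Candidate D, so it is feasible. Call $v$ *free* if it lies in no $L_i(\tau)$ with $i\in I$. Charge $p_v+q^s_v$ for free projects and $p_v$ for the others.

By Lemma 1, all assigned sets are bought. A project lies in at most $b+1$ sets $L_i(\tau)$, so it is free with probability at least $1-\gamma$. If it is free, then every follower with $v\in N_i$ lies outside $I$. By Lemma 2(c), the expected revenue is at least
$$\gamma P_1+(1-\gamma)\frac U{H_b}.\tag{9}$$

The bounds (8) and (9) use only the probabilities that $I$ contains a given follower or avoids a given set. The method of conditional expectations therefore finds sets $I$ that attain them.

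Return the best of A, D, and E, and put $X=\mathrm{ALG}-\gamma\,p(R)$. Equation (7) gives $\gamma P_3\le(b+1)X$. Then (8) gives $(1-\gamma)P_2\le(b+2)X$, so $\gamma P_2\le(b+2)X/3$. By (9),
$$\frac{3U}{4H_b}\le X+\gamma P_2+\gamma P_3\le\frac43(b+2)X .$$
Hence $U\le2(b+2)H_bX\le kX/(b+1)$, and
$$\mathrm{LP}=b\,p(R)+U\le\frac k{b+1}\big(\gamma\,p(R)+X\big)=\frac k{b+1}\,\mathrm{ALG}.\qquad\square$$

## 3. Complexity Results

**Theorem 3.** *Assume the UGC, and fix $1\le b\le k$. StackMaxClosure with $k$ followers and $b$ copies is NP-hard to approximate within any constant $\alpha\ge1$ with*
$$\alpha<\max\Big\{\frac k{b+1},\ \rho-3\ln\lceil\log_2\rho\rceil-7\Big\}.$$
*This holds even if there are no fixed cost projects and every arc leads from a benefit project to a priceable project.*

Placing two hard instances side by side gives at most the larger of their gaps. To obtain a sum, we construct two sources of revenue that the leader can combine in a yes-instance but must choose between in a no-instance.

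### 3.1. Two Gadgets

A *unique game* consists of a bipartite multigraph with sides $\mathcal U$ and $\mathcal U'$, and a permutation $\sigma_e$ of $[n]$ for each edge $e=(u,u')$. A labeling $\lambda$ satisfies $e$ if $\sigma_e(\lambda(u))=\lambda(u')$. A random $u\in\mathcal U$ always means the endpoint of a uniformly random edge.

Khot and Regev [12, Section 3] show that the UGC implies the following. For every $\zeta>0$ there is an $n$ for which it is NP-hard to distinguish these two cases.

- **Yes:** There are a labeling $\lambda$ and a set $\mathcal U^*\subseteq\mathcal U'$, incident to at least a $1-\zeta$ fraction of the edges, such that $\lambda$ satisfies every edge incident to $\mathcal U^*$.
- **No:** No labeling satisfies more than a $\zeta$ fraction of the edges.

In the next two lemmas, $b$, $m$, and a rational $\epsilon\in(0,1/2)$ are fixed, and $\zeta$ is small enough in terms of them. The constructions take polynomial time for fixed $n$ and list all distributions explicitly. The proofs are in the appendix.

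The first gadget lets every follower be served to extent almost $\tau$ in the yes-case. In the no-case, it restricts service to $b$ followers at almost every $u$.

**Lemma 5.** *From a unique game one can construct a set $Y$, distributions $\nu_u$ on $Y$ for $u\in\mathcal U$, and a set $\mathcal E\subseteq Y^{b+1}$ with the following properties.*

- *Yes: Some $Y^*\subseteq Y$ satisfies $(Y^*)^{b+1}\cap\mathcal E=\emptyset$ and $\mathbb E_u\,\nu_u(Y^*)\ge\tau-3\epsilon$.*
- *No: If $(Y_0\times\dots\times Y_b)\cap\mathcal E=\emptyset$, then $\Pr_u[\min_j\nu_u(Y_j)\ge\epsilon]\le\epsilon$.*

The second gadget lets the leader charge $m$ followers individually in the yes-case. In the no-case, it makes their requirements indistinguishable.

**Lemma 6.** *From a unique game one can construct a set $Z$ and distributions $\mathcal H_1,\dots,\mathcal H_m$ on nonempty subsets of $Z$ with the following properties, where $c_\ell(S)=\Pr_{h\sim\mathcal H_\ell}[h\subseteq S]$.*

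- *Yes: There are disjoint sets $C_1,\dots,C_m\subseteq Z$ such that, for each $\ell$, a set $h\sim\mathcal H_\ell$ meets $C_\ell$ and no other $C_j$ with probability at least $1-\epsilon$.*
- *No: $|c_\ell(S)-c_1(S)|\le\epsilon$ for all $\ell$ and all $S\subseteq Z$.*

### 3.2. A Reduction from Markets with One Item

A *template* consists of $m\le b$ slots. Slot $\ell$ has a rational value $a_\ell\in(0,1]$ and is either *rationed* or *open*. Let $\varphi:[m]\to[k]$ be a uniformly random injection, and define
$$V^+=\tau\sum_{\ell\text{ rationed}}a_\ell+\sum_{\ell\text{ open}}a_\ell,$$
$$V^-=\mathbb E_\varphi\max_{\pi\ge0}\Big(\sum_{\ell\text{ rationed},\ \varphi(\ell)\le b}a_\ell\,\mathbf 1[a_\ell\ge\pi]+\sum_{\ell\text{ open}}\pi\,\mathbf 1[a_\ell\ge\pi]\Big).\tag{10}$$
In (10), the leader posts one price $\pi$. An open slot that can afford it pays $\pi$. A rationed slot pays its full value, provided that it can afford $\pi$ and is filled by one of $b$ designated followers.

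**Lemma 7.** *Assume the UGC, and fix $k$, $b$, and a template. Then StackMaxClosure is NP-hard to approximate within any constant $\alpha$ with $1\le\alpha<V^+/V^-$.*

**Proof.** Apply Lemmas 5 and 6 to the same unique game. Call a pair $(u,\varphi)$ a *market*, and let $\omega=\omega(u,\varphi)$ be its probability when $u$ and $\varphi$ are independent. Build the following instance.

a. For each tuple $(i_0,\dots,i_b)$ of distinct followers and each $(y_0,\dots,y_b)\in\mathcal E$, create a priceable *conflict project*. Let $\Gamma_i(y)$ be the set of conflict projects with $(i_j,y_j)=(i,y)$ for some $j$.

b. For each market, create a separate copy of $Z$ consisting of priceable projects.

c. For each market, each open slot $\ell$, and each $h$ in the support of $\mathcal H_\ell$, give follower $\varphi(\ell)$ a benefit project of weight $\omega a_\ell\mathcal H_\ell(h)$. It requires the market's copy of $h$.

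d. For each market, each rationed slot $\ell$, and each $h$ and $y$ in the supports of $\mathcal H_\ell$ and $\nu_u$, give follower $\varphi(\ell)$ a benefit project of weight $\omega a_\ell\mathcal H_\ell(h)\nu_u(y)$. It requires the market's copy of $h$ and all of $\Gamma_{\varphi(\ell)}(y)$.

The instance has polynomial size. Below, the constants in $O(\cdot)$ depend only on $k$.

*Yes-case.* Assign $\Gamma_i(y)$ to follower $i$ for all $y\in Y^*$. By Lemma 5, no conflict project is assigned $b+1$ times. In each market, assign $Z\setminus\bigcup_{j\ne\ell}C_j$ to follower $\varphi(\ell)$.

Call a benefit project of slot $\ell$ *good* if its set $h$ meets $C_\ell$ and no other $C_j$ and, when $\ell$ is rationed, its point $y$ lies in $Y^*$. Start with zero prices. For each good project, add its weight to the price of one project in its market's copy of $h\cap C_\ell$.

Each positively priced project is assigned to just one follower. If he omits some assigned projects, he loses benefits worth at least what he saves. So he buys everything assigned to him. The revenue is the total weight of the good projects, which is at least $V^+-O(\epsilon)$.

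*No-case.* Fix prices $p$ and an assignment. A market has only $m\le b$ participants. By Lemma 1, we may assume that its projects are assigned to all of them.

Let $Y_i$ be the set of $y$ for which follower $i$ buys all of $\Gamma_i(y)$. For any $b+1$ distinct followers, the product of their sets $Y_i$ avoids $\mathcal E$. By Lemma 5, with probability at least $1-2^k\epsilon$ over $u$, there is a set $I_u$ of $b$ followers such that
$$\nu_u(Y_i)<\epsilon\quad\text{for all } i\notin I_u.\tag{11}$$

In market $(u,\varphi)$, let $\bar p=p/\omega$, and let $S_\ell\subseteq Z$ be the set bought by follower $\varphi(\ell)$. Put $\theta_\ell=a_\ell$ for open slots and $\theta_\ell=a_\ell\nu_u(Y_{\varphi(\ell)})$ for rationed slots. Holding all other purchases fixed, we see that $S_\ell$ maximizes $\theta_\ell c_\ell(S)-\bar p(S)$.

A follower could drop all conflict projects together with his purchases in all markets where his slot is rationed. Hence he pays no more for these projects than the benefit he gets from his rationed slots. The revenue is therefore at most
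$$\mathbb E_{u,\varphi}\Big[\sum_{\ell\text{ rationed}}\theta_\ell c_\ell(S_\ell)+\sum_{\ell\text{ open}}\bar p(S_\ell)\Big].\tag{12}$$

Fix a market, and define $\psi(\theta)=\max_S\big(\theta c_1(S)-\bar p(S)\big)$ for $\theta\ge0$. This function is convex, has slopes in $[0,1]$, and vanishes at zero. Let $\Pi\in[0,\infty]$ be a random variable whose distribution function is the right derivative of $\psi$. Then $\psi(\theta)=\mathbb E(\theta-\Pi)^+$. Lemma 6 gives
$$\theta_\ell c_1(S_\ell)-\bar p(S_\ell)\ge\psi(\theta_\ell)-2\epsilon.\tag{13}$$

Put $\delta=\sqrt\epsilon$ and $\Pi'=(\Pi-\delta)^+$. By (13), $\psi(\theta_\ell+\delta)\ge\psi(\theta_\ell)-2\epsilon+\delta c_1(S_\ell)$. Convexity then yields
$$c_1(S_\ell)\le\Pr[\Pi\le\theta_\ell+\delta]+2\delta=\Pr[\Pi'\le\theta_\ell]+2\delta.$$
Combining this with Lemma 6 and with (13), respectively, we obtain
$$\theta_\ell c_\ell(S_\ell)\le\theta_\ell\Pr[\Pi'\le\theta_\ell]+3\delta,$$
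$$\bar p(S_\ell)\le\mathbb E\big[\theta_\ell\mathbf 1[\Pi'\le\theta_\ell]-(\theta_\ell-\Pi)^+\big]+4\delta\le\mathbb E\big[\Pi'\,\mathbf 1[\Pi'\le\theta_\ell]\big]+5\delta .$$

The same $\Pi'$ applies to all slots of the market, and $\theta_\ell\le a_\ell$. Suppose that (11) holds. Then each rationed slot filled from outside $I_u$ contributes at most $\epsilon$. So, up to $O(\delta)$, the bracket in (12) is at most the maximum in (10) with $I_u$ in place of $[b]$. The injection $\varphi$ is uniform and independent of $u$. Hence the revenue is at most $V^-+O(\sqrt\epsilon)$.

Taking $\epsilon$ small proves the lemma. □

### 3.3. Choosing the Template

**Proof of Theorem 3.** A single rationed slot of value one has $V^+=\tau$ and $V^-=b/k$. This proves the bound $k/(b+1)$.

Let $L=\lceil\log_2\rho\rceil\ge1$. If $t<64L^3$, then $k/(b+1)\ge\rho-3\ln L-\ln65$, and we are done. So assume $t\ge64L^3$, and put
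$$N=\Big\lfloor\frac b{2L}\Big\rfloor,\qquad\mu=\frac{Nb}k,\qquad n_0=\Big\lfloor\frac\mu4\Big\rfloor,\qquad\delta=\frac1{\lfloor\mu^{1/4}\rfloor},\qquad c=1-2^{-L}.$$
Since $b\ge t$, we have $N\ge b/(4L)$ and $\mu\ge t/(4L)\ge16L^2$. It follows that $\delta\le1/2$ and $\mu^{-1/4}\le\delta\le\frac32\mu^{-1/4}$.

The template has $L$ classes of rationed slots. Class $j\in[L]$ consists of $N$ slots of value $2^{-j}/\mu$. There are also $n_0$ open slots, with values $(1-\delta)c/\ell$ for $\ell\in[n_0]$. The number of slots is $LN+n_0\le b$. The classes are chosen so that any price that is neither high nor negligible drives away at least as much rationed value as the open slots pay.

We claim that $V^-\le1+2^{-L}$. Let $X_j$ count the slots of class $j$ with $\varphi(\ell)\le b$, and let $\Xi=\sum_jX_j2^{-j}/\mu$. Each $X_j$ is hypergeometric with mean $\mu$, so $\mathbb E\,\Xi=c$. The Chernoff bound holds for sampling without replacement [9]. Thus $X_j\ge(1-\delta)\mu$ for all $j$, except with probability at most
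$$Le^{-\delta^2\mu/2}\le Le^{-2L}\le2^{-L}.$$
At price $\pi$, the open slots pay at most $\min\{(1-\delta)c,\ n_0\pi\}$. When all $X_j\ge(1-\delta)\mu$, there are three cases.

- If $\pi>2^{-1}/\mu$, no rationed slot pays, and the total is at most $(1-\delta)c\le\Xi$.
- If $2^{-j-1}/\mu<\pi\le2^{-j}/\mu$ with $1\le j<L$, the open slots pay at most $2^{-j}/4$. Class $j+1$ pays nothing, and its share of $\Xi$ is at least $2^{-j}/4$. The total is again at most $\Xi$.
- If $\pi\le2^{-L}/\mu$, the total is at most $\Xi+2^{-L}$.

In the exceptional event, the total is at most $\Xi+1$. Hence $V^-\le c+2\cdot2^{-L}=1+2^{-L}$, as claimed.

On the other hand, $V^+=c\,\big(k/(b+1)+(1-\delta)H_{n_0}\big)$. Using $\mu^{-1/4}\ln\mu\le4/e$ and $t\ge64$, we find
$$(1-\delta)H_{n_0}\ge\ln\frac\mu4-\delta\ln\mu\ge\ln\frac t{16L}-\frac6e\ge\ln(1+t)-\ln L-5 .$$
Thus $V^+\ge c\,(\rho-\ln L-5)$. Since $c/(1+2^{-L})\ge1-2/\rho$, it follows that $V^+/V^-\ge\rho-\ln L-7$. Lemma 7 completes the proof. □

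**Remark 1.** Suppose that the leader may charge follower-specific prices. The hardness factor $k/(b+1)$ remains valid, because for a single rationed slot (11) bounds even the followers' total benefit by $b/k+O(\epsilon)$.

The ratio $k/(b+1)+33$ is then achievable for every $b$. If $t<1$, use Theorem 1, as LP still bounds the revenue. If $t\ge1$, serve the $b$ followers with the largest $f_i(R)$ and extract their full values by [10, Theorem 1]. This has ratio $k/b\le k/(b+1)+1$.

## 4. Open Problems

Three questions remain. First, our general bounds differ by an additive term of order $\log\log\rho$. It comes from the $L$ classes of rationed slots, and we do not know whether a better algorithm can exploit the need for them. Second, we assumed that all priceable projects have the same supply. What is the best ratio when supplies differ? Third, our algorithms solve linear programs. Can the same ratios be reached by a strongly polynomial algorithm based on maximum flows?

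## Appendix. Proofs of Lemmas 5 and 6

### A.1. Tools

A vector in $\{0,1\}^n$ is *$\beta$-biased* if its entries are independent and equal one with probability $\beta$. Let $\chi_r(z)=(z_r-\beta)/\sqrt{\beta(1-\beta)}$. The products $\prod_{r\in A}\chi_r$, $A\subseteq[n]$, form an orthonormal basis, and $\hat F(A)$ denotes the coefficients of a function $F$. The *influence* of $r$ on $F$ is $\sum_{A\ni r}\hat F(A)^2$. The *degree-$d$ influence* restricts this sum to $|A|\le d$.

A *$\kappa$-thinning* of $y$ keeps each one of $y$ independently with probability $\kappa$. Let $G(y)$ be the expectation of $F$ on a $\kappa$-thinning of $y$. Expand $G$ at bias $\beta$ and $F$ at bias $\kappa\beta$. A calculation in one coordinate shows that
$$\hat G(A)=\varrho^{|A|}\hat F(A),\qquad\text{where }\varrho^2=\frac{\kappa(1-\beta)}{1-\kappa\beta}\le\kappa.\tag{14}$$

Let $Y=\mathcal U'\times\{0,1\}^n$. For an edge $e=(u,u')$, write $[e,z]=(u',z')$, where $z'_{\sigma_e(r)}=z_r$. For $S\subseteq Y$, let $F_u^S(z)$ be the probability that $[e,z]\in S$ for a random edge $e$ at $u$. The following decoding argument is standard (Khot et al. [11]).

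**Claim 1.** *In the no-case, for any $S$, any bias, and any $d\ge1$ and $\gamma>0$, the probability over $u$ that $F^S_u$ has a degree-$d$ influence above $\gamma$ is at most $4d\zeta/\gamma^2$.*

**Proof.** Label each such $u$ by an influential coordinate $r$. For each $u'$, list the coordinates with degree-$d$ influence at least $\gamma/2$ on the function $z\mapsto\mathbf 1[(u',z)\in S]$. There are at most $2d/\gamma$ of them. Label $u'$ randomly from its list, or arbitrarily if the list is empty.

Influences are convex and at most one. So $\sigma_e(r)$ is listed for at least a $\gamma/2$ fraction of the edges at $u$. In expectation, at least a $\gamma^2/(4d)$ fraction of the edges at $u$ is satisfied, and the claim follows. □

We use the following special case of Mossel [14, Theorem 1.14]. Its correlation hypotheses hold by [14, Lemma 2.9], because the support below is connected under changes of a single coordinate.

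**Fact.** *Let $\mathcal P$ be a distribution whose support is $\{0,1\}^{b+1}$ without the all-ones vector. Draw $y^0,\dots,y^b\in\{0,1\}^n$ so that the columns $(y^0_r,\dots,y^b_r)$ are independent with law $\mathcal P$. For every $\epsilon>0$ there is a $\gamma>0$, independent of $n$, with the following property. If $G_0,\dots,G_b:\{0,1\}^n\to[0,1]$ have means at least $\epsilon$ and all influences at most $\gamma$ under the respective marginals, then $\mathbb E\prod_jG_j(y^j)>0$.*

### A.2. Proof of Lemma 5

Let $\nu_u$ be the law of $[e,z]$, where $e$ is a random edge at $u$ and $z$ is $(1-\epsilon)^2\tau$-biased. Let $\mathcal E$ consist of all tuples $([e_0,z^0],\dots,[e_b,z^b])$ such that the edges share their endpoint in $\mathcal U$ and no coordinate equals one in all of $z^0,\dots,z^b$.

In the yes-case, take $Y^*=\{(u',z):u'\in\mathcal U^*,\ z_{\lambda(u')}=1\}$. If $e$ is an edge at $u$ and $[e,z]\in Y^*$, then $z_{\lambda(u)}=1$. So no tuple of $\mathcal E$ lies within $Y^*$. Moreover, $\mathbb E_u\nu_u(Y^*)\ge(1-\zeta)(1-\epsilon)^2\tau\ge\tau-3\epsilon$.

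For the no-case, define $\mathcal P$ by taking a $(1-\epsilon)$-thinning of a uniformly random vector in $\{0,1\}^{b+1}$ with exactly one zero. Its marginals have bias $(1-\epsilon)\tau$. Take $\gamma$ from the Fact, and choose $d$ with $(1-\epsilon)^d\le\gamma/2$. By Claim 1, for small $\zeta$, with probability at least $1-\epsilon$ over $u$, all degree-$d$ influences of all $F_u^{Y_j}$ at bias $(1-\epsilon)^2\tau$ are at most $\gamma/2$.

Suppose that such a vertex $u$ has $\nu_u(Y_j)\ge\epsilon$ for all $j$. Let $G_j(y)$ be the expectation of $F_u^{Y_j}$ on a $(1-\epsilon)$-thinning of $y$. By (14), $G_j$ has mean at least $\epsilon$ and influences at most $\gamma/2+(1-\epsilon)^d\le\gamma$. The Fact gives vectors $y^0,\dots,y^b$ without a common one such that all $G_j(y^j)>0$. Hence there are vectors $z^j\le y^j$ and edges $e_j$ at $u$ with $[e_j,z^j]\in Y_j$. These points form a tuple of $\mathcal E$, a contradiction. □

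### A.3. Proof of Lemma 6

Let $\xi=\epsilon/(6m)$, and let $T$ be a large integer depending only on $\xi$. Put $\eta=1/(\xi T)$ and $\kappa=1/(\xi^2T)$.

We define two distributions on subsets of $Y$. Both draw $u$ and independent edges $e_1,\dots,e_T$ at $u$, and output $\{[e_1,z^1],\dots,[e_T,z^T]\}$.

- In $\mathcal H^+$, the vectors $z^j$ are independent and $\eta$-biased.
- In $\mathcal H^-$, they are independent $\kappa$-thinnings of one common $\xi$-biased vector $y$.

In the yes-case, let $C=\{(u',z):z_{\lambda(u')}=1\}$. A sample from $\mathcal H^+$ misses $C$ with probability $(1-\eta)^T\le e^{-1/\xi}\le\xi$. A sample from $\mathcal H^-$ meets $C$ only if $y_{\lambda(u)}=1$ or some $e_j$ is unsatisfied. This has probability at most $\xi+T\zeta\le2\xi$.

In the no-case, we show that for every $S\subseteq Y$,
$$\Big|\Pr_{\mathcal H^+}[h\subseteq S]-\Pr_{\mathcal H^-}[h\subseteq S]\Big|\le3\xi.\tag{15}$$
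Fix $u$. Let $F=F_u^{Y\setminus S}$, let $\mu$ be its mean at bias $\eta$, and let $G(y)$ be its expectation on a $\kappa$-thinning of $y$. Then $\mathbb E\,G=\mu$. Conditioned on $u$, the two probabilities in (15) are $(1-\mu)^T$ and $\mathbb E(1-G)^T$.

By Claim 1, for small $\zeta$, with probability at least $1-\xi$ over $u$ we have $\hat F(\{r\})^2\le\eta T^{-3/2}$ for all $r$. It suffices to show that the conditional probabilities then differ by at most $2\xi$.

Put $\Lambda=\sum_r\hat F(\{r\})\chi_r$ and $s=\mathbb E\Lambda^2=\mathbb E[F\Lambda]$. Since $\mathbb E\chi_r^4\le1/\eta$,
$$\mathbb E\Lambda^4\le3s^2+T^{-3/2}s.$$
If $s>T^{-3/2}$, Hölder's inequality gives $s\le\mu^{3/4}(4s^2)^{1/4}$, and so $s\le2\mu^{3/2}$. Together with (14) and $\mathbb EF^2\le\mu$, this yields the two bounds
$$\operatorname{Var}G\le\kappa\big(T^{-3/2}+2\mu^{3/2}\big)+\kappa^2\mu,\qquad\operatorname{Var}G\le\kappa\mu .$$

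If $\mu\le4/(\xi^3T)$, the first bound gives $\operatorname{Var}G=O_\xi(T^{-5/2})$. The map $x\mapsto(1-x)^T$ is $T$-Lipschitz on $[0,1]$. So the conditional probabilities differ by at most $T\sqrt{\operatorname{Var}G}=O_\xi(T^{-1/4})$, which is at most $\xi$ for large $T$.

If $\mu>4/(\xi^3T)$, the second bound and Chebyshev's inequality give $\Pr[G<\mu/2]\le4\kappa/\mu\le\xi$. Both conditional probabilities then lie between $0$ and $\xi+e^{-T\mu/2}\le2\xi$. This proves (15).

Finally, let $Z$ consist of $m$ disjoint copies of $Y$, and let $C_\ell$ be the set $C$ in copy $\ell$. A sample from $\mathcal H_\ell$ is the union of independent samples, drawn from $\mathcal H^+$ in copy $\ell$ and from $\mathcal H^-$ in every other copy. The yes-property fails with probability at most $2m\xi\le\epsilon$. In the no-case, $c_\ell(S)$ and $c_1(S)$ are products of $m$ probabilities that differ in at most two factors. By (15), they differ by at most $6\xi\le\epsilon$. □
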